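# The price of estimating sensitivity for differentially private join queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A private join count is commonly protected by noise on the scale of its residual sensitivity, which is expensive to compute. Zhang, Liu and Yin proposed estimating it by sampling or sketches. We bound how far this approach can go.

Fix a connected join of $n$ private relations without self-joins, with arbitrary selection filters supplied at query time, and fix $\epsilon\le1$ and $\delta\le1/10$. We prove that any $(\epsilon,\delta)$-private mechanism that reads $b\le N$ bits about a database of $N$ tuples has, on some input, error $\Omega(\min\{(N/b)^\kappa,N^\theta\})$ times the residual sensitivity. Here $\kappa$ is an integer determined by the schema. We always have $\theta\ge1/n$, and $\theta=1/2$ for binary relations and for tables with row identifiers. The bound allows unlimited preprocessing, adaptive reads and free access to the exact answer.

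One stored hash sample attains $(N/b)^\kappa$ up to polylogarithmic factors, on arbitrarily skewed data and with pure differential privacy. If every attribute is a join attribute, the lower bound also holds for per-relation sketches without filters, with $\theta=1/2$.

## 1. Introduction

To release a count under differential privacy, one adds enough noise to cover the effect of any single tuple. For a join, that effect depends on the data. Elastic sensitivity [4] bounds it cheaply but loosely. Residual sensitivity (RS) [2, 3] bounds it well, but requires evaluating many group-by queries.

Zhang, Liu and Yin [1] keep the exact count and *estimate* the sensitivity, either by random walks or from sketches built offline. They report that sampling nearly matches the accuracy of RS, and they name complex predicates and user-defined functions as the next target. They give neither a lower bound nor a privacy theorem for the estimated noise scale. The following example shows the obstacle that any such method faces.

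**Example 1.** Let $q=R_1(A,B)\Join R_2(B,C)\Join R_3(C,D)\Join R_4(D,A)$. Suppose that $R_2$ links one value of $B$ to $L$ values of $C$, that $R_4$ links one value of $A$ to $L$ values of $D$, and that $R_3$ holds all $L^2$ pairs. One insertion into $R_1$ then creates $L^2$ results. Without the $2L$ tuples of $R_2$ and $R_4$, RS is constant. A method that reads a $1/L$ fraction of a large database may miss those tuples. It will see part of $R_3$, but $R_3$ alone is harmless.

Three things keep this example from settling the question. An index or a precomputed statistic might point to the hidden tuples. A mechanism that knows the exact count need not estimate a sensitivity at all. Finally, skewed data might give worse examples. We resolve all three, using a parameter $\kappa$ that we call the *residual breadth* of the query.

For fixed connected joins of private relations without self-joins, and constant $\epsilon\le1$ and $\delta\le1/10$, our contributions are as follows.

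- **A sample (Theorem 1).** Storing a $1/L$ fraction of the tuples in expectation suffices for an $\epsilon$-private release with error $L^\kappa\,\mathrm{polylog}(L)$ times RS. This holds for every filter and needs no degree bound.
- **A lower bound for all data structures (Theorem 2).** With arbitrary query-time filters, reading $b$ bits forces error $\Omega(\min\{(N/b)^\kappa,N^\theta\})$ times RS. This covers random walks, sketches, materialized joins and their combinations. The exponent $\kappa$ is therefore optimal whenever $(N/b)^\kappa\le N^\theta$.
- **A lower bound for sketches (Theorem 3).** If every attribute occurs in at least two relations, per-relation sketches obey the same bound with $\theta=1/2$, even without filters.

Section 2 discusses earlier work and Section 3 fixes the model. Section 4 proves the theorems, Section 5 evaluates them on common queries, and Section 6 concludes.

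## 2. Related Works

Nissim et al. [5] introduced smooth upper bounds on local sensitivity and their use with Cauchy noise. Dong and Yi [2, 3] defined RS and proved it neighborhood-optimal. Tao et al. [6] studied the time needed to compute local sensitivity. Blocki et al. [7] and Qiu et al. [8] privatize an approximate *answer*, whereas in [1] and here the answer is exact and the *noise scale* is approximate. We know of no earlier bound relating the amount of data read to the noise in this setting.

Sampling tuples through hashes of their attributes is standard [9]. The closest predecessor of our sampler is that of Kallaugher and Price [10], who combine several vertex-sampling rates to count subgraphs with heavy vertices. Kallaugher, Kapralov and Price [11] showed that the fractional vertex cover number governs sketches for subgraph counting in bounded-degree graphs. Assadi et al. [12] gave query bounds for join sizes in terms of the fractional edge cover number [13]. Woodruff and Zhang [14] studied the two-party cost of approximating the largest entry of a matrix product, which is the largest group of a two-relation join.

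Neither cover number gives the answer here. For the residual query of an $n$-cycle both are about $n/2$, while $\kappa$ is about $2n/3$.

We borrow several techniques. Treating logarithms of projection sizes as an approximately submodular function follows Marx [15]. Our hard instances use the product databases of [13] and, as in [16], let one hidden bit control many results. Simulating a data structure by a two-party protocol is standard [17].

## 3. Preliminaries

Table 1 lists the main notation. Logarithms are to base 2. Constants may depend on the query and on $\epsilon$.

*Table 1: Notation.*

| Notation | Meaning |
|---|---|
| $n$, $d$ | Numbers of relations and attributes |
| $A_j$, $V$ | Attributes of $R_j$; all attributes |
| $N$ | Bound on the number of tuples |
| $T_E$, $\Psi$ | Maximum boundary of a residual query; its maximum over $E$ |
| $b$, $\alpha$ | Cost and blow-up of a scheme |
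| $\kappa$ | Residual breadth |

### 3.1. Differential Privacy

Fix a natural join $q=R_1\Join\dots\Join R_n$ of $n\ge2$ distinct private relations. We assume that $q$ is connected through shared attributes and that the sets $A_j$ are not all equal. Relations are sets, and duplicates can be modeled by row identifiers. Values come from a domain of size $N^5$.

Two instances are neighbors if they differ by the insertion of one tuple. A mechanism $\mathcal M$ is $(\epsilon,\delta)$-private if
$$\Pr[\mathcal M(I)\in O]\le e^\epsilon\Pr[\mathcal M(I')\in O]+\delta$$
for all neighbors $I,I'$ and all events $O$. It is $\epsilon$-private if this holds with $\delta=0$.

A *filter* $\sigma$ specifies an arbitrary set $\sigma_j$ of accepted tuples for each relation. The instance $\sigma I$ has relations $R_j\cap\sigma_j$.

### 3.2. Sensitivity

For $E\subsetneq[n]$, the *boundary* of $E$ consists of the attributes that occur both in a relation of $E$ and in a relation outside $E$. A *group* is a set of tuples of $\Join_{j\in E}R_j$ that agree on the boundary. Let $T_E(I)$ be the largest size of a group, with $T_\emptyset=1$, and put
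$$\Psi(I)=\max_{E\subsetneq[n]}T_E(I).$$

Each $T_E$ is monotone in $I$. An insertion into $R_j$ raises $|q(I)|$ by at most $T_{[n]\setminus\{j\}}(I)$. It raises $T_E$ by at most $T_{E\setminus\{j\}}(I)$ if $j\in E$, and leaves $T_E$ unchanged otherwise [3, Lemmas 3.2 and 3.3].

For a smoothing parameter $\beta$, the definition of RS [2] gives
$$e^{-\beta n}\Psi\le \mathrm{RS}\le \Psi\cdot\max_{k\ge0}e^{-\beta k}(k+1)^{n-1}.$$
Thus $\mathrm{RS}=\Theta(\Psi)$ for constant $\beta$, and we measure error against $\Psi$.

**Definition 1 (Scheme).** A scheme consists of two algorithms that share secret coins and have unlimited computing power.

- The *offline* algorithm turns an instance $I$ with at most $N$ tuples into an array of memory cells, of any size.
- The *online* algorithm receives $\sigma$ and the exact count $|q(\sigma I)|$. It reads cells adaptively and outputs a number $y$.

The scheme has *cost* $b$ if, for all $I$ and $\sigma$, the addresses and contents read total at most $b$ bits in expectation. It is private if $I\mapsto y$ is private for each $\sigma$. It has *blow-up* $\alpha$ if, for all $I$ and $\sigma$,
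$$\Pr\big[\,\big|y-|q(\sigma I)|\big|\le\alpha\,\Psi(\sigma I)\big]\ge0.9.$$

Call $j$ *maximal* if $A_j$ is not a proper subset of another $A_k$.

**Definition 2 (Residual breadth).** A *witness* is an index $i$ and a set $F\not\ni i$ of maximal relations, such that each $j\in F$ has an attribute $x_j$ occurring in no other relation of $F\cup\{i\}$. The residual breadth $\kappa$ is the largest $|F|$ over all witnesses.

Our assumptions give $1\le\kappa\le n-1$. In Example 1, $i=1$ and $F=\{2,4\}$ form a largest witness. We put
$$\theta=\begin{cases}1/2&\text{if all relations are binary},\\ 1/\max\{2,\,n-\kappa\}&\text{otherwise.}\end{cases}$$

For weights $w$ on attributes, write $w(Y)=\sum_{x\in Y}w_x$.

**Lemma 1.** Let $w\ge0$ vanish on some $A_i$. Suppose that every attribute of positive weight lies in a maximal relation $j$ with $w(A_j)\le\ell$. Then $w(V)\le\kappa\ell$.

*Proof.* Take an inclusion-minimal family $F$ of such relations that covers the support of $w$. Each member has an attribute of positive weight that lies in no other member. This attribute is not in $A_i$, so $(i,F)$ is a witness. Hence $w(V)\le\sum_{j\in F}w(A_j)\le\kappa\ell$. ∎

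## 4. Limits of Sensitivity Estimation for Join Queries

### 4.1. Sampling-based Sensitivity Estimation

The sampler gives each attribute value a random level and keeps a tuple when its levels have a large sum. It thereby tries, all at once, every way of dividing the sampling rate among the attributes.

Given an integer $\ell\ge1$, set
$$\beta=\frac{\epsilon}{2n},\qquad \Lambda=2^{\kappa\ell}(\ell+1)^d\,2^{3d^2+10d+8},\qquad \Gamma=\Lambda(2/\beta)^n,\qquad r=2d+4+\lceil\log\Gamma\rceil.$$
We use the following simple stand-in for RS:
$$U(I)=\sum_{E\subsetneq[n]}\beta^{|E|-n}\,T_E(I).$$
It satisfies $\Psi\le U\le(2/\beta)^n\Psi$. By the insertion bounds of Section 3.2, one insertion multiplies $U$ by a factor between $1$ and $1+\beta$.

**Algorithm 1: Level sampling**

*Offline. Input: $I$. Output: a sample $S(I)$.*

1. In each of $r$ independent rounds, give every pair of an attribute $x$ and a value $v$ an independent level $\lambda(x,v)$, with $\Pr[\lambda\ge k]=2^{-k}$ for $k=0,1,\dots$
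2. *Select* a tuple $t$ of a maximal relation $R_j$ if $\sum_{x\in A_j}\lambda(x,t_x)\ge\ell$ in some round.
3. Store the selected tuples. Also store each tuple of a non-maximal relation that is a projection of a selected tuple.

*Online. Input: $\sigma$ and $|q(\sigma I)|$. Output: a noisy count.*

4. Compute $\hat s=(4\Lambda/\epsilon)\,U(\sigma S(I))$.
5. Return $|q(\sigma I)|+\hat s\,\xi$, where $\xi$ is a standard Cauchy variable.

#### 4.1.1. Estimation for one residual query

We first show that one round preserves a large part of the largest group. The surviving part may be a group of a *smaller* residual query. This is why heavy values do no harm.

**Lemma 2.** Let $S$ be the sample from a single round. For every instance $I$ and integer $t\ge0$,
$$\Pr\Big[\Psi(S)<\frac{\Psi(I)}{\Lambda\,2^{(d+1)t}}\Big]\le2^{-t-1}.$$

*Proof.* Since $\Psi(S)\ge1$, we may assume $\Psi(I)>1$. Put $g=d+6+t$.

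Let $J$ be a group of size $\Psi(I)$, belonging to $E_0\subsetneq[n]$. Extend its tuples to all of $V$ by constants. They then agree on $V_0=\bigcup_{j\notin E_0}A_j$.

For $a\in J$ and $Y\subseteq V$, let $p(a_Y)$ be the fraction of $J$ that agrees with $a$ on $Y$. Put $h_a(Y)=-\log p(a_Y)$.

**First step: most tuples have a nearly submodular $h_a$.** For $Y,Y'\subseteq V$ and uniform $a\in J$,
$$\mathbb E\,2^{h_a(Y\cup Y')+h_a(Y\cap Y')-h_a(Y)-h_a(Y')}=\sum_u\frac{p(u_Y)\,p(u_{Y'})}{p(u_{Y\cap Y'})}\le1.$$
Here $u$ ranges over the projection of $J$ on $Y\cup Y'$. The inequality holds because the sum over all compatible pairs $(u_Y,u_{Y'})$ equals 1.

By Markov's inequality and a union bound over the $4^d$ pairs of sets, at least half of the tuples $a\in J$ satisfy
$$h_a(Y\cup Y')+h_a(Y\cap Y')\le h_a(Y)+h_a(Y')+2d+1\quad\text{for all }Y,Y'.\tag{1}$$
Call these tuples *typical*.

**Second step: each typical tuple gets its own sampling rates.** Fix a typical $a$. Call $w\in\mathbb Z_{\ge0}^V$ *feasible* if
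$$w(Y)\le h_a(Y)-g\quad\text{whenever }w(Y)>0.\tag{2}$$
The feasible vectors form a finite set that contains $0$ and is closed downward. They all vanish on $V_0$, where $h_a=0$. Choose a feasible $w=w_a$ that maximizes
$$\Phi(w)=2\sum_{j\text{ maximal}}\min\{w(A_j),\ell\}-w(V).$$

If $w_x>0$, then some maximal $j$ with $x\in A_j$ has $w(A_j)\le\ell$. Otherwise, lowering $w_x$ by one would raise $\Phi$. So all entries of $w$ are at most $\ell$, and Lemma 1, with any $i\notin E_0$, gives
$$w(V)\le\kappa\ell.\tag{3}$$

Define the slack $s(Y)=h_a(Y)-w(Y)$, which is nonnegative. Suppose that $x$ lies in a maximal relation $j$ with $w(A_j)<\ell$. Raising $w_x$ by one would raise $\Phi$, so it must violate (2). Hence some $Y_x\ni x$ has $s(Y_x)<g+1$.

By (1) and nonnegativity, $s(Y\cup Y')\le s(Y)+s(Y')+2d+1$. Let $Z=Z_a$ be the union of $V_0$ and all these sets $Y_x$. Adding $V_0$ changes neither $h_a$ nor $w$. With $\Delta=d(g+2d+2)$, we obtain
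$$p(a_Z)\ge2^{-w(Z)-\Delta},\tag{4}$$
and, by the choice of $Z$,
$$w(A_j)\ge\ell\quad\text{for every maximal }j\text{ with }A_j\not\subseteq Z.\tag{5}$$

**Third step: many tuples survive.** A typical $a$ *survives* if $\lambda(x,a_x)\ge(w_a)_x$ for all $x$. Let
$$G=\frac1{|J|}\sum_{a\text{ typical}}2^{w_a(V)}\,\mathbf 1[a\text{ survives}].$$
Then $\mathbb EG\ge1/2$.

Suppose that $a$ and $a'$ agree exactly on $Y$. If $w_a(Y)=0$, their summands are independent. Otherwise, the expected product of the two summands is at most $2^{w_a(Y)}$. By (2),
$$\operatorname{Var}G\le\frac1{|J|}\sum_{a\text{ typical}}\ \sum_{Y:\,w_a(Y)>0}2^{w_a(Y)}p(a_Y)\le2^{d-g}.$$
By Chebyshev's inequality, $G\ge1/4$ except with probability $2^{d+4-g}$. When $G\ge1/4$, inequality (3) shows that at least $|J|\,2^{-\kappa\ell}/4$ tuples survive.

**Fourth step: the survivors fall into few groups.** The *class* of a typical $a$ is the triple $(w_a,Z_a,a_{Z_a})$. There are at most $(\ell+1)^d2^d$ pairs $(w,Z)$. By (4), each pair has at most $2^{w(Z)+\Delta}$ classes. Each of these contains a survivor with probability at most $2^{-w(Z)}$.

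By Markov's inequality, except with probability $2^{-g}$, at most $(\ell+1)^d2^{d+\Delta+g}$ classes contain a survivor. The two failure probabilities sum to at most $2^{d+5-g}=2^{-t-1}$. Outside these events, some class has at least
$$\frac{|J|}{4\cdot2^{\kappa\ell}(\ell+1)^d\,2^{d+\Delta+g}}=\frac{\Psi(I)}{\Lambda\,2^{(d+1)t}}$$
survivors.

Fix this class, and let $E=\{j:A_j\not\subseteq Z\}$. Then $E\subseteq E_0$, and the boundary of $E$ lies in $Z$.

Take a survivor $a$ of the class and $j\in E$. Choose a maximal $k$ with $A_j\subseteq A_k$. Then $k\in E$, so $a_{A_k}\in R_k$, and this tuple is selected by (5). Hence $a_{A_j}$ is stored.

The survivors of the class agree on $Z$, and attributes outside $Z$ occur only in relations of $E$. They therefore give distinct members of one group of $E$ in $S$. ∎

#### 4.1.2. Releasing the count

The scale $\hat s$ is occasionally too small. One would normally charge this event to $\delta$. The next proof shows that the other outcomes of the sample mask it.

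**Theorem 1.** Fix $0<\epsilon\le1$. For every $L\ge2$ there is a choice of $\ell$ for which Algorithm 1 is $\epsilon$-private, stores at most $|I|/L$ tuples in expectation, and has blow-up $O\big(L^\kappa(\log L)^{(d+1)\kappa+d}\big)$.

*Proof.* **Size.** A tuple selected in a round has levels that dominate one of at most $(\ell+1)^d$ integer vectors of total $\ell$. Each vector is dominated with probability $2^{-\ell}$. A selected tuple accounts for at most $n$ stored tuples.

So take the least $\ell$ with $nr(\ell+1)^d2^{-\ell}\le1/L$. Since $r=O(\ell)$, we have $2^\ell=O(L\log^{d+1}L)$.

**Error.** Put $s_0=4\Psi(\sigma I)/\epsilon$. For any fixed levels,
$$S(\sigma I)\subseteq\sigma S(I)\subseteq\sigma I.$$
The second inclusion shows that $\hat s\le\Gamma s_0$ always. As $\Pr[|\xi|\le7]>0.9$, the blow-up is at most $28\Gamma/\epsilon$, which is the stated bound.

**Privacy.** Apply Lemma 2 to $\sigma I$ in each of the $r$ rounds. With the first inclusion, this gives
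$$\Pr[\hat s<s_0\,2^{-(d+1)t}]\le2^{-r(t+1)}\qquad(t=0,1,\dots).$$
In particular, $\Pr[\hat s\ge s_0]\ge1/2$, and
$$\mathbb E\big[(s_0/\hat s)^2\,\mathbf 1[\hat s<s_0]\big]\le\sum_{t\ge0}2^{(2d+2-r)(t+1)}\le\frac1{2\Gamma}.\tag{6}$$

The Cauchy density $\varphi_s(z)=s/(\pi(s^2+z^2))$ satisfies
$$|\varphi_s'|\le\frac{\varphi_s}{s},\qquad \frac{s}{s'}\le\frac{\varphi_s}{\varphi_{s'}}\le\frac{s'}{s}\quad\text{for }s\le s'.\tag{7}$$
The noise has density $f=\mathbb E\,\varphi_{\hat s}$, which is a finite mixture. With probability at least $1/2$ we have $s_0\le\hat s\le\Gamma s_0$, so $f\ge\varphi_{s_0}/(2\Gamma)$. Splitting the expectation at $s_0$ and using (6) and (7),
$$|f'|\le\frac f{s_0}+\frac{\varphi_{s_0}}{s_0}\,\mathbb E\big[(s_0/\hat s)^2\,\mathbf 1[\hat s<s_0]\big]\le\frac{2f}{s_0}.$$

Now let $I'$ be a neighbor of $I$. The counts differ by at most $\Psi(\sigma I)$, and shifting $f$ by this amount changes it by a factor of at most $e^{\epsilon/2}$.

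Under the same levels, the samples of $I$ and $I'$ are nested and differ in at most $n$ tuples. Their scales are therefore within a factor $(1+\beta)^n\le e^{\epsilon/2}$. By (7), so are the two noise densities. The two factors multiply to $e^\epsilon$. ∎

Theorem 1 concerns one release, and the sample must remain secret. Reading the sample costs $O((N/L+1)\log N)$ bits.

### 4.2. A Lower Bound for All Data Structures

**Theorem 2.** Let $\epsilon\le1$, $\delta\le1/10$ and $1\le b\le N$, with $N\ge n$. Every $(\epsilon,\delta)$-private scheme of cost $b$ has blow-up
$$\Omega\big(\min\{(N/b)^\kappa,\ N^\theta\}\big).$$

Some cap on the first term is necessary. Since $|q(I)|\le N\Psi(I)$, always answering 0 has blow-up at most $N$.

We use two published bounds on randomized two-party communication.

**(D) Unique disjointness [18].** Alice and Bob hold subsets of size $\lfloor m/4\rfloor$ of an $m$-element set. The subsets are disjoint or share exactly one element. Deciding which, with probability $2/3$ on every input, takes $\Omega(m)$ bits.

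**(G) Exact gap-Hamming [19, Theorem 6].** There is $c_0>0$ such that the following holds for all large even $M$ and all positive even $\tau<c_0\sqrt M$. Alice and Bob hold $u,u'\in\{\pm1\}^M$ with $\langle u,u'\rangle=\pm\tau$. Deciding the sign, with probability $2/3$ on every input, takes $\Omega(M)$ bits.

In each problem, a public random permutation turns any input into a uniform input of the same type. For (G), the permutation is combined with common random sign changes.

A protocol whose acceptance probabilities on the two uniform distributions differ by $0.001$ could therefore be repeated a constant number of times to solve the problem. So there is $c_1>0$ such that protocols with at most $c_1m$ bits for (D), or $c_1M$ bits for (G), have advantage below $0.001$.

#### 4.2.1. The hard instances

Fix a witness $(i,F)$ with $|F|=\kappa$. Put $X=\{x_j:j\in F\}$ and $W=\bigcup_{j\in F}A_j$. A *box* is a product of one set of values per attribute, and $\pi_j$ denotes projection on $A_j$.

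We need about $N/L$ boxes, each of size $L^\kappa$. A relation such as $R_3$ in Example 1 has no room for that many disjoint projections, so the boxes must overlap there.

**Lemma 3.** Let $L\ge2$ be an integer with $L^\kappa\le N^\theta/(4n)$. There are boxes $B_c$, for $c$ in a set $Q$ with $|Q|\ge N/(2^{n+2}nL)$, such that:

1. Each box has $L$ values for each attribute of $X$ and one value for every other attribute. Each attribute outside $W$ has the same value in all boxes.
2. For $j\in F$, the projections $\pi_jB_c$ are pairwise disjoint.
3. For every $j$, we have $|\bigcup_c\pi_jB_c|\le N/(4n)$.

*Proof.* Call a relation *heavy* if it contains at least two attributes of $X$. No relation of $F\cup\{i\}$ is heavy. Let $H_1,\dots,H_{k-1}$ be the attribute sets of the heavy relations, and put $H_k=\emptyset$. Then $k\le n-\kappa$.

Suppose first that not all relations are binary, so that $k\le1/\theta$. Put $m=\lfloor(N/(4nL))^{1/k}\rfloor$ and $Q=[m]^k$. We have $4nL^{1+k(\kappa-1)}\le4nL^{k\kappa}\le N$, so $m\ge L^{\kappa-1}\ge1$. The bound on $|Q|$ follows.

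For $c\in Q$, give attribute $x$ the tag $c^x=(c_s:x\notin H_s)$ if $x\in W$, and the empty tag otherwise. In $B_c$, attribute $x$ takes the values $(c^x,1),\dots,(c^x,L)$ if $x\in X$, and the single value $(c^x,1)$ otherwise. Property 1 is immediate.

Each $j\in F$ is maximal and not heavy, so $A_j\not\subseteq H_s$ for every $s$. The tags on $A_j$ therefore determine $c$, which gives property 2.

A relation that is not heavy receives at most $m^kL\le N/(4n)$ tuples. The tags on a heavy set $H_s$ omit $c_s$, so that relation receives at most $m^{k-1}L^\kappa\le m^kL$ tuples. This gives property 3.

If all relations are binary, take $|Q|=\lfloor N/(4nL)\rfloor$. Give the tag $c$ to the attributes of $W\setminus X$, and the empty tag to all others. Each $j\in F$ contains an attribute tagged $c$, which gives property 2. A relation that is not heavy receives at most $|Q|L$ tuples. A heavy relation carries only empty tags and receives $L^2\le L^\kappa\le N/(4n)$ tuples. ∎

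#### 4.2.2. Proof of Theorem 2

Every private scheme has $\alpha\ge1/2$. To see this, take an instance consisting of one join result, and delete one tuple. Both instances have $\Psi=1$, so $\alpha<1/2$ would give $0.9\le0.1e+0.1$, which is false.

Let $\eta>0$ be a sufficiently small constant, and let $L$ be the largest even integer that is at most $\eta\min\{N/b,N^{\theta/\kappa}\}$. If $L=0$, the theorem follows from $\alpha\ge1/2$. Otherwise put
$$\tau=L^\kappa,\qquad M=2\lfloor N/(4n)\rfloor.$$
For small $\eta$, Lemma 3 applies, $M$ is large and $\tau<c_0\sqrt M$. Also, $|Q|/b$ and $M/b$ exceed any prescribed constant. It suffices to derive a contradiction from $\alpha<\tau/2$.

**The database and the filter.** Alice holds $C\subseteq Q$ and $u\in\{\pm1\}^M$. Bob holds $D\subseteq Q$ and $u'\in\{\pm1\}^M$. The sets are inputs to (D), and the vectors are inputs to (G). Let $z_c$ be the single tuple of $\pi_iB_c$.

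Alice's database $I$ has two parts, on disjoint values.

- *Box part.* For $j\in F$, relation $R_j$ contains $\bigcup_{c\in C}\pi_jB_c$. Relation $R_i$ contains a uniformly random subset of the set $\{z_c:c\in Q\}$. Every other $R_j$ contains $\bigcup_{c\in Q}\pi_jB_c$.
- *Padding.* For each $p\in[M]$, every relation contains the tuple whose entries all equal $(p,u_p)$.

The total size is at most $N/4+nM\le N$.

Bob's filter accepts the padding tuples with entries $(p,u'_p)$. Among box tuples, it accepts $\bigcup_{c\in D}\pi_jB_c$ for $j\in F$, and everything in the other relations.

Put $v=(M-\tau)/2$. Since $q$ is connected, the padding contributes $v$ results when $\langle u,u'\rangle=-\tau$, and $v+\tau$ results when $\langle u,u'\rangle=\tau$.

If $C\cap D=\{c\}$, the box part contributes $\zeta\tau$ results, where $\zeta=\mathbf 1[z_c\in R_i]$. Indeed, properties 1 and 2 leave exactly the tuples of $B_c$ as candidates, and only $R_i$ can reject them.

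If $C\cap D=\emptyset$, the box part contributes nothing, and we claim that $\Psi(\sigma I)=1$. Since $T_E$ is a product over the connected components of $E$, consider a connected $E\subsetneq[n]$. Its boundary is nonempty. A boundary value from the padding determines the whole result.

For the box part there are two cases. If $E$ meets $F$, there are no results. Otherwise, every attribute of $E$ in $W$ lies on the boundary, and all other attributes are constant. In each case a group has at most one tuple, which proves the claim.

**Five experiments.** We run the online algorithm with a *claimed* count, which may be false, and stop it if it would exceed $1000b$ bits. A run *succeeds* if it finishes and its output is at distance less than $\tau/2$ from the claimed count.

Bob can run the algorithm while Alice serves its reads. Success is therefore the outcome of a protocol with $O(b)$ bits. In each experiment below, the inputs are uniform of the stated types.

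| Experiment | $C,D$ | $\langle u,u'\rangle$ | Claimed count |
|---|---|---|---|
| 1 | disjoint | $-\tau$ | $v$ |
| 2 | intersecting | $-\tau$ | $v$ |
| 3 | disjoint | $+\tau$ | $v+\tau$ |
| 4 | disjoint | $-\tau$ | $v+\tau$ |
| 5 | intersecting | $-\tau$ | $v+\tau$ |

In experiments 1 and 3, the claim is true and $\Psi(\sigma I)=1$. By accuracy and Markov's inequality, each succeeds with probability at least $0.899$.

By (D), the success probabilities of experiments 1 and 2 differ by at most $0.001$, and so do those of 4 and 5. By (G), the same holds for 3 and 4. In each comparison, all remaining randomness can be made public. So experiments 2 and 5 each succeed with probability at least $0.89$.

**The contradiction.** In experiments 2 and 5, $\zeta$ is a fair bit. Experiment 2 conditioned on $\zeta=0$, and experiment 5 conditioned on $\zeta=1$, each succeed with probability at least $0.78$. In both conditioned experiments, the claimed count is true.

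Hence the output $y$ of the actual mechanism satisfies
$$\Pr\big[|y-v|<\tau/2\ \big|\ \zeta=0\big]\ge0.78,\qquad \Pr\big[|y-v|<\tau/2\ \big|\ \zeta=1\big]\le0.22.$$
The two conditional distributions can be coupled so that the filters are equal and the databases differ only in $z_c$. Privacy then requires $0.78\le0.22e+0.1$, which is false. ∎

### 4.3. Sketch-based Sensitivity Estimation

Without filters, a scheme could precompute RS for the fixed query. The sketches of [1] cannot do this, because each is built from one relation alone.

A *sketch scheme* compresses each relation separately, using shared coins, into strings of expected total length at most $b$. The online algorithm sees these strings and the exact count. There are no filters.

**Theorem 3.** Suppose that every attribute occurs in at least two relations. Let $\epsilon\le1$, $\delta\le1/10$ and $1\le b\le N$, with $N\ge n$. Every $(\epsilon,\delta)$-private sketch scheme has blow-up $\Omega(\min\{(N/b)^\kappa,\sqrt N\})$.

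*Proof.* Choose $L,\tau,M,v$ as in Section 4.2.2, with $1/2$ in place of $\theta$, and suppose that $\alpha<\tau/2$. Put $m=\lfloor N/(4nL)\rfloor$ and $F^+=F\cup\{i\}$.

A *label* $\mu\in[N^3]^V$ defines a box $B(\mu)$. In it, $x\in X$ takes the values $(\mu_x,1),\dots,(\mu_x,L)$, and every other $x$ takes the value $(\mu_x,1)$. Draw independent uniform labels $\mu^*$ and $\mu_{j,p}$, for $j\in F^+$ and $p\in[m]$.

The *null* instance has the following box part.

- For $j\in F$, relation $R_j$ contains $\bigcup_p\pi_jB(\mu_{j,p})$.
- Relation $R_i$ contains each tuple $\pi_iB(\mu_{i,p})$ independently with probability $1/2$.
- Every other $R_j$ contains $\pi_jB(\mu^*)$.

In the *planted* instance, for each $j\in F^+$ independently, one uniformly chosen $\mu_{j,p}$ is replaced by $\mu^*$. Let $\zeta$ indicate whether the planted tuple of $R_i$ is kept.

For padding, $R_1$ holds the tuples with entries $(p,u_p)$, and the other relations hold those with entries $(p,u'_p)$. The total size is at most $N$.

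Except with probability $O(1/N)$, no two of the drawn labels agree in any coordinate. In that case the planted box part contributes $\zeta\tau$ results, and the null box part contributes none.

In that case the null instance also has $\Psi=1$. The padding is handled as before. For the box part, consider a connected $E\subsetneq[n]$.

- If $E$ is a single relation, all its attributes lie on the boundary.
- If $E$ is larger and meets $F^+$, it has no results, because the labels differ.
- If $E$ avoids $F^+$, its attributes in $X$ lie on the boundary, and the rest are constant.

Replace any sketch longer than $1000b$ bits by a failure symbol. Fix the coins and the padding. For $j\in F^+$, let $K_j$ be the resulting sketch in the null instance. The labels are independent, so their mutual informations with $K_j$ satisfy
$$\sum_{p=1}^m\mathrm I(\mu_{j,p};K_j)\le\mathrm H(K_j)\le1000b+2.$$

In the planted instance, the law of this sketch given $\mu^*$ is the average over $p$ of the law of $K_j$ given $\mu_{j,p}=\mu^*$. By convexity and Pinsker's inequality, its expected total variation distance from the null law is at most $\sqrt{(1000b+2)/m}$.

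Given $\mu^*$, the sketches are independent, and those outside $F^+$ are unchanged by planting. The joint laws of the null and planted sketches are therefore within $n\sqrt{(1000b+2)/m}\le0.001$, for small $\eta$.

Now run the five experiments with "null" for "disjoint" and "planted" for "intersecting". The last bound replaces (D). Fact (G) still applies, with Alice sending the sketch of $R_1$ to Bob. Label collisions change each probability by $O(1/N)$, which the margin between $0.897$ and $0.89$ absorbs. The same contradiction follows. ∎

## 5. Consequences for Common Queries

Taking $L=\Theta((N/b)\log N)$ in Theorem 1 gives the following.

**Corollary 1.** Fix $0<\epsilon\le1$ and $\delta\le1/10$. For $N^{1-\theta/\kappa}\le b\le N$, the optimal blow-up of an $(\epsilon,\delta)$-private scheme of cost $b$ is $(N/b)^\kappa$, up to factors polylogarithmic in $N$.

Suppose that all relations are maximal and every attribute occurs at least twice. Then the same holds for sketch schemes without filters, for $N^{1-1/(2\kappa)}\le b\le N$.

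For the second statement, note that Algorithm 1 samples each relation separately when all relations are maximal.

*Table 2: Residual breadth. In every row, $\theta=1/2$.*

| Query | $\kappa$ |
|---|---|
| Every table has its own row identifier | $n-1$ |
| Chain of $n$ binary relations | $\lfloor2n/3\rfloor$ |
| Cycle of $n\ge3$ binary relations | $\lfloor(2n-2)/3\rfloor$ |
| Clique on $k\ge3$ attributes | $k-2$ |

For the first row, take the identifiers as the attributes $x_j$. For binary relations, a set $X$ comes from a witness exactly when its complement is a dominating set of the query graph that contains both ends of some edge. On a chain or cycle, that edge dominates at most four vertices and each further vertex at most three. Placing the vertices greedily attains these counts, which gives the table.

**Example 2.** In an $n$-cycle, connect two fixed values by $L^{n-1}$ internally disjoint paths through $n-1$ of the relations. Then $\Psi=L^{n-1}$. Independent row sampling at rate $1/L$ keeps one whole path in expectation, and all other groups have size at most one. It therefore underestimates $\Psi$ by a factor of order $L^{n-1}$. Level sampling lowers the exponent to $\lfloor(2n-2)/3\rfloor$ on every instance, and Corollary 1 shows that this exponent is optimal in its range.

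These are worst-case statements. They do not contradict the measurements of [1] on particular datasets. They show that, for filtered queries, accuracy comparable to RS cannot be guaranteed while reading $o(N)$ bits.

## 6. Conclusion

For connected joins without self-joins and with query-time filters, reading a $1/L$ fraction of the data multiplies the optimal worst-case error, relative to RS, by $L^\kappa$ up to polylogarithmic factors, as long as $L^\kappa\le N^\theta$. In this range, no combination of indexes, sketches and adaptive sampling improves on the exponent of one stored hash sample.

Several questions remain open. We do not determine the trade-off beyond $N^\theta$, or the exact logarithmic factors. The filters in Theorem 2 are long explicit lists, and short range predicates may be easier. Our cost measure counts data access, and the online running time is still that of evaluating the residual queries on the sample.
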